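# Estimation of a Regression Function with Many Jump Points under a Single Moment Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate a bounded regression function with at most $m$ jump points and Besov-type smoothness $(s,p)$ between them. The design is equispaced, and the errors are independent and centred with a bounded moment of order $\gamma\in(1,2]$. Let $a=\gamma/(\gamma-1)$ and $r\ge1$, and suppose that $sp>1$ or $r<p(2s+1)$. We construct an estimator whose integrated $r$th power risk is at most of order
$$n^{-rs/(as+1)}+(m/n)^{r/a}+(m/n)\log(en/m).$$
It uses only $r$ and an upper bound on $s$. For identically distributed errors, the same estimator attains this rate with $a$ replaced by 2, plus $n^{-r/a}$. Both rates are minimax for $2\le m\le n$, and for $m=1$ when $r<2+1/s$. In particular, with one jump and finite variance, the mean integrated squared error is $O(n^{-2s/(2s+1)})$, without a logarithmic factor.

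*Keywords:* Adaptive estimation; Besov space; Heavy-tailed errors; Jump points; Minimax rate of convergence.

## 1. Introduction

Many curves are smooth except at a number of abrupt changes. When the noise has heavy tails, a short run of outliers can look like two nearby jumps. An estimator then has to decide which features to keep, usually without knowing the smoothness of the curve, the number of jumps or the weight of the tails.

Suppose that we observe
$$Y_i=g(x_i)+\varepsilon_i,\qquad x_i=i/n,\quad 1\le i\le n. \tag{1}$$
For $1<\gamma\le2$ and $\sigma>0$, let $\mathcal E$ be the set of laws under which the $\varepsilon_i$ are independent, $E\varepsilon_i=0$ and $E|\varepsilon_i|^\gamma\le\sigma^\gamma$. Let $\mathcal E^0$ be the subset under which they are also identically distributed. We write $a=\gamma/(\gamma-1)\ge2$.

Park and Kim (2004) studied (1) with finite variance when $g$ consists of two pieces from a Besov ball $B^s_{p,q}(C)$. They estimate the jump point and apply block thresholding on each side. Their Theorem 3 gives the Mean Integrated Squared Error (MISE) $n^{-2s/(2s+1)}$, multiplied by $(\log n)^{(2-p)/(p(2s+1))}$ when $p<2$. Its proof relies on Cai (1999), where the errors are Gaussian.

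More is known for light tails. With Gaussian noise the logarithm can be removed (see, e.g., Zhang (2005)), and Oudshoorn (1998) attains Pinsker's constant with finitely many jumps. Hall, Kerkyacharian and Picard (1998) allow the number of jumps to grow polynomially. For step functions with $m\ge2$ jumps, the Gaussian quadratic risk is of order $(m/n)\log(en/m)$ (see Gao, Han and Zhang (2020)). Li, Guo and Munk (2019) obtain $L_r$ rates for step functions under sub-Gaussian noise, up to logarithms.

For heavy tails, Averkamp and Houdré (2005) obtain Besov rates without adaptation, assuming more than six moments or symmetric errors. Brown, Cai and Zhou (2008) give an adaptive estimator for identically distributed errors with median zero and a locally smooth density; it has the same logarithm for $p<2$. Baraud and Maillard (2025), whose error model is closest to ours, treat moments of order between one and two under absolute loss at the design points, with applications to shape constraints. Li and Neykov (2026) study minimax risks with random covariates for a function class known to the estimator.

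In this paper we determine the joint cost of smoothness, jumps and tails under $L_r$ loss. The jumps need not be separated or have a minimum size, and one estimator adapts to all the parameters, including $\gamma$. The bounds match under the index condition in the abstract, except for a single jump with large $r$, where a factor $\log n$ may remain. For the MISE they always match. We are not aware of an earlier result of this kind, even for $\gamma=2$.

Section 2 defines the function class and a segmentation procedure. Section 3 constructs the adaptive estimator and states the main theorems. Section 4 specializes them to the MISE, and the proofs are in Section 5.

## 2. Segmentation

### 2.1. Piecewise smooth functions

Fix an integer $M\ge1$. Throughout, "polynomial" means a polynomial of degree less than $M$. For $A\subset[0,1]$, put $\rho(g,A)=\inf_P\sup_A|g-P|$, the infimum being over polynomials.

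Let $\mathcal G_m=\mathcal G_m(s,p,C)$ be the class of Borel functions on $[0,1]$ such that

(i) $|g|\le C$;

(ii) $[0,1]$ can be partitioned into at most $m+1$ intervals $S_l$ for which the functions $\rho_h(x)=\rho(g,S_l\cap[x-h,x+h])$, $x\in S_l$, satisfy
$$\lambda\{x:\rho_h(x)>t\}\le(Ch^s/t)^p\quad\text{for all }h,t>0. \tag{2}$$

Here $\lambda$ is outer Lebesgue measure. Condition (2) is a piecewise, weak-type bound on the averaged modulus of smoothness of Sendov and Popov (1988). It holds whenever $\rho_h\le Ch^s$, so it covers piecewise Hölder functions. It also covers Besov functions.

**Lemma 1** *Let $1\le p<\infty$ and $s<M$. If $s>1/p$, or if $s=1/p$ and $q=1$, the continuous version of each $f\in B^s_{p,q}(C)$ belongs to $\mathcal G_0(s,p,cC)$, where $c$ does not depend on $f$ or $C$.*

Thus, after enlarging $C$, the class $\mathcal G_m$ contains such an $f$ plus any uniformly bounded piecewise polynomial with $m$ knots. Likewise $\mathcal G_1$ contains the functions made of two such Besov pieces. If the pieces are rescaled to their intervals, the radius also depends on the fixed jump point. The case $p=\infty$ follows by inclusion in a ball with large finite $p$.

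**Remark 1** If $s<1/p$, or $s=1/p$ and $q>1$, the values of a function at the design points can be changed by a perturbation of arbitrarily small Besov and $L_2$ norms. No estimator is then uniformly consistent over the ball in model (1). Lemma 1 therefore covers all the cases of Park and Kim's Theorem 3 in which uniform estimation is possible.

We assume from now on that
$$1\le r<\infty,\quad 0<s\le M,\quad 0<p<\infty,\quad\text{and}\quad sp>1\ \text{ or }\ r<p(2s+1). \tag{3}$$
For $r=2$, the last condition holds whenever $sp\ge1$. Define
$$R_a(n,m)=n^{-rs/(as+1)}+\Big(\frac mn\Big)^{r/a}+\frac mn\log\frac{en}m .$$

### 2.2. Segmentation by truncated means

Let $N=\lfloor n/7\rfloor\ge2$ and $\Lambda=\lfloor\log_2N\rfloor$, and form the bins $T_i=(7(i-1)/n,\,7i/n]$, $1\le i\le N$. The loss of $v\in\mathbb R^N$ as an estimate of a function $f$ is
$$\mathcal L(v,f)=\frac1N\sum_{i=1}^N\sup_{x\in T_i}|v_i-f(x)|^r .$$

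The procedure takes a sequence $X_1,\dots,X_N$ and parameters
$$J\in\{0,1,\dots,\Lambda\},\qquad \kappa\in\Big\{0,\frac1{2\Lambda},\dots,\frac12\Big\},\qquad L\in\{1,2,4,\dots,2^\Lambda\}. \tag{4}$$
For $0\le j\le J$, put
$$K_j=(r+1)(J-j+1),\qquad u_j=K_j2^{-j},\qquad \delta_j=Lu_j^\kappa,\qquad t_j=\delta_j/u_j .$$
A *block* of level $j\le J$ is a set $\{k2^j+1,\dots,(k+1)2^j\}\subset\{1,\dots,N\}$ with $k$ an integer. Write $[x]_t$ for $x$ truncated to $[-t,t]$. A polynomial $P$ *fits* an interval $I$ of indices if
$$\Big|2^{-j}\sum_{i\in B}\big(P(i)-[X_i]_{t_j}\big)\Big|\le8M^2\delta_j$$
for every $j\le J$ and every block $B\subset I$ of level $j$. Call $I$ *admissible* if some polynomial fits it. Single points are admissible, and so are subintervals of admissible intervals.

Starting at index 1, take the longest admissible interval, and then repeat from the next index. On each resulting *piece*, choose a fitting polynomial $P$ by a fixed measurable rule and set $\hat f_i=[P(i)]_L$.

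Segmentation under multiscale constraints follows Frick, Munk and Sieling (2014). The level-dependent thresholds are modelled on Delyon and Juditsky (1996), and the truncation on Bubeck, Cesa-Bianchi and Lugosi (2013).

We say that $X$ satisfies condition $A(\gamma,f,L)$ if the $X_i$ are independent and
$$E|X_i|^\gamma\le L^\gamma,\qquad |f|\le L,\qquad \inf_{T_i}f\le EX_i\le\sup_{T_i}f .$$

**Theorem 1** *Assume (3) and $1\le m\le n$. Let $f=g+\mu$, where $g\in\mathcal G_m$ and $\mu$ is a constant, and let $X$ satisfy $A(\gamma,f,L)$. There are $J$ and $\kappa$ in (4), depending only on $n,m,s,\gamma$, such that*
$$E\mathcal L(\hat f,f)\le cR_a(n,m).$$
*The constant depends only on $r,M,s,p,C,\gamma,L$.*

## 3. Function estimation

We choose the parameters by comparing candidates on independent data. The selection rule is of the type studied by Birgé (2006). Its comparisons combine the $L_r$ directions of Goldenshluger (2009) with the majority votes of Lugosi and Mendelson (2020).

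Let $\nu=\lceil3r\rceil$ and $H=2\nu-1$, and write $|\cdot|_r$ for the $\ell_r$ norm. Given a finite list of vectors and a sequence $X$, compare each pair $v,w$, with $v$ earlier in the list and $\Delta=v-w$, as follows.

(1) If $|\Delta|_r^r\le2H|\Delta|_\infty^r$, the vector with the smaller maximum norm wins. In a tie, $v$ wins.

(2) Otherwise, divide the indices into $H$ consecutive groups. Close each of the first $H-1$ groups as soon as its sum of $|\Delta_i|^r$ reaches $|\Delta|_r^r/(2H)$. These sums are below $|\Delta|_r^r/H$, so the last group also reaches the threshold. A group $G$ votes for $v$ if
$$\sum_{i\in G}\operatorname{sgn}(\Delta_i)|\Delta_i|^{r-1}\Big(X_i-\frac{v_i+w_i}2\Big)\ge0, \tag{5}$$
and for $w$ otherwise. The majority wins.

Let $\Gamma(v)$ be the largest $\ell_r$ distance from $v$ to a vector that beats it, or zero if there is none. The *selected* vector is the first minimizer of $\Gamma$.

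From the seven observations in $T_i$, form
$$\begin{aligned}
U_i&=Y_{7i-6}, & U_i'&=\operatorname{med}(Y_{7i-6},Y_{7i-5},Y_{7i-4}),\\
V_i&=Y_{7i-3}, & V_i'&=\operatorname{med}(Y_{7i-3},Y_{7i-2},Y_{7i-1}),\qquad W_i=Y_{7i}.
\end{aligned}$$
The estimator is built in three steps.

(a) Segment $U$ with all $(\Lambda+1)^3$ parameter values in (4). Select one of the results using $V$, and call it $\hat v^{(1)}$.

(b) Do the same with $U'$ and $V'$. Subtract $\hat\mu$ from every coordinate of the selected vector to obtain $\hat v^{(2)}$. Here $\hat\mu$ is the median of the averages of $U_i'-U_i$ over $H$ consecutive groups of $\lfloor N/H\rfloor$ indices.

(c) Select $\hat v$ from $\hat v^{(1)},\hat v^{(2)}$ using $W$. Put $\hat g=\hat v_i$ on $T_i$, and $\hat g=0$ outside the bins.

Step (b) adapts the binned medians and bias correction of Brown, Cai and Zhou (2008). The estimator depends only on the data, $r$ and $M$.

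**Theorem 2** *Assume (3). There are $c$ and $n_0$, depending only on $r,M,s,p,C,\gamma,\sigma$, such that for all $n\ge n_0$ and $1\le m\le n$,*
$$\sup_{g\in\mathcal G_m}\ \sup_{\mathcal E}\ E\int_0^1|\hat g-g|^r\le cR_a(n,m), \tag{6}$$
$$\sup_{g\in\mathcal G_m}\ \sup_{\mathcal E^0}\ E\int_0^1|\hat g-g|^r\le c\big\{R_2(n,m)+n^{-r/a}\big\}. \tag{7}$$

The next theorem shows that these rates cannot be improved, even when all the parameters are known.

**Theorem 3** *Let $r\ge1$, $0<s\le M$ and $2\le m\le n$. For every estimator in place of $\hat g$, the reverse inequalities in (6) and (7) hold with a positive constant independent of $n$, $m$ and the estimator. For $m=1$, the reverse of (6) holds if $r<a+1/s$, and the reverse of (7) holds if $r<2+1/s$.*

**Remark 2** Admissibility of $I$ is a linear program with $M$ variables and $O(|I|)$ constraints, which can be solved in $O(|I|)$ operations (Megiddo (1984)). By doubling and bisection, one segmentation costs $O(n\log n)$. Each comparison costs $O(n)$. Hence $\hat g$ requires $O(n\log^6n)$ operations on real numbers, counting a power as one operation.

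**Remark 3** For $m=1$ outside the ranges in Theorem 3, the proof gives the lower bounds with $1/n$ in place of $\log(en)/n$. We have not closed this gap. We also make no claim about exact constants or pointwise risk.

## 4. Mean integrated squared error

Taking $r=2$ in Theorems 2 and 3 gives the following.

**Corollary 4** *Let $0<s\le M$, $p>2/(2s+1)$ and $1\le m\le n$. The minimax MISE over $\mathcal G_m$ has the order shown in Table 1, and $\hat g$ attains it in all three cases.*

| Errors | Minimax MISE |
|---|---|
| $\mathcal E$ or $\mathcal E^0$, $\gamma=2$ | $n^{-2s/(2s+1)}+(m/n)\log(en/m)$ |
| $\mathcal E$, $\gamma<2$ | $n^{-2s/(as+1)}+(m/n)^{2/a}$ |
| $\mathcal E^0$, $\gamma<2$ | $n^{-2s/(2s+1)}+(m/n)\log(en/m)+n^{-2/a}$ |

Table 1: Order of the minimax MISE with at most $m$ jumps.

The first row with $m=1$ removes the logarithm from the rate of Park and Kim (2004), using only a bound on the variances. It also shows that the rate $n^{-2s/(2s+1)}$ persists if and only if $m=O(n^{1/(2s+1)}/\log n)$.

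In the second row, the search for the jumps costs no logarithm, and the one-jump rate persists if and only if $m=O(n^{1/(as+1)})$. The third row agrees with the first for every $m$ exactly when $\gamma\ge(2s+1)/(s+1)$. For example, with $s=1$, $\gamma=3/2$ and one jump, the rate is $n^{-2/3}$ for identically distributed errors and $n^{-1/2}$ for general independent errors.

## 5. Proofs

The letter $c$ denotes a positive constant that depends only on the fixed parameters and may change between occurrences. We use two classical inequalities. Markov's inequality for polynomials gives $\sup|P'|\le2M^2\sup|P|/\ell$ on an interval of length $\ell$. The inequality of von Bahr and Esseen (1965) states that $E|\sum\xi_i|^\gamma\le2\sum E|\xi_i|^\gamma$ for independent centred $\xi_i$ and $1\le\gamma\le2$.

### 5.1. Proof of Lemma 1

Expand $f$ in a basis of Cohen, Daubechies and Vial (1993) of class $C^M$. The coarse part contributes at most $cC\min(1,h^M)\le cCh^s$ to $\rho_h$. Write $f_j=\sum_kb_{jk}\psi_{jk}$ and $\beta_j=2^{j(s+1/2-1/p)}|b_{j\cdot}|_p$, so that $|\beta|_q\le cC$. Since $\sup|f_j|\le c\beta_j2^{-j(s-1/p)}$, the series converges uniformly and $|f|\le cC$.

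Let $b_j^*(x)$ be the largest $|b_{jk}|$ for which the support of $\psi_{jk}$ meets $[x-h,x+h]$. Then $\|b_j^*\|_p\le c\max(h,2^{-j})^{1/p}|b_{j\cdot}|_p$. By Taylor's formula, $f_j$ contributes at most $c2^{j/2}\min\{1,(2^jh)^M\}b_j^*(x)$ to $\rho_h(x)$. The $L_p$ norm of this bound is at most
$$c\beta_jh^s\min\{(2^jh)^{M-s},(2^jh)^{1/p-s}\}.$$
Under either hypothesis, the sum over $j$ is at most $cCh^s$. Chebyshev's inequality gives (2). ∎

### 5.2. Proof of Theorem 1

Put $d_i=\sup_{T_i}|\hat f_i-f|$, so that $d_i\le2L$. This proves the theorem if $m>N$. For $m\le N$, let $\kappa$ be the largest value in (4) not exceeding $1/a$, and let
$$J=\big\lfloor\log_2\min\{N^{as/(as+1)},\,N/m\}\big\rfloor .$$
Write $\bar\delta_j=\min(L,\delta_j)$. Since $0\le1/a-\kappa<1/(2\Lambda)$ and $2\le u_{j-1}/u_j\le4$,
$$L2^{-j/a}\le\delta_j\le2Lu_j^{1/a},\qquad \delta_j\le\delta_{j-1}\le2\delta_j,\qquad \bar\delta_0=L. \tag{8}$$

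**Step 1: bad blocks.** Call a block $B$ of level $j$ *bad* if
$$\Big|2^{-j}\sum_{i\in B}\big([X_i]_{t_j}-EX_i\big)\Big|>3\delta_j .$$
Let $\gamma_0=1/(1-\kappa)\in[1,\gamma]$ and $Z_i=[X_i]_{t_j}/t_j$. Both $Z_i^2$ and $|Z_i-X_i/t_j|$ are at most $|X_i/t_j|^{\gamma_0}$, whose expectation is at most $(L/t_j)^{\gamma_0}=u_j$. The inequality $e^z\le1+z+z^2$ for $|z|\le1$ gives
$$E\exp\{\pm(Z_i-EX_i/t_j)\}\le e^{2u_j}.$$
The block is bad when $|\sum_B(Z_i-EX_i/t_j)|>3K_j$. As $2^ju_j=K_j$, we obtain
$$P(B\text{ is bad})\le2e^{-K_j}. \tag{9}$$

**Step 2: clean intervals.** For an interval $I$ of indices, put $j(I)=\min(J,\lfloor\log_2|I|\rfloor)$ and $T_I=\bigcup_{i\in I}T_i$. Call $I$ *clean* if it contains no bad block and $\rho(f,T_I)\le\delta_{j(I)}$. Subintervals of a clean interval are clean. We claim that a clean interval is admissible, and that
$$d_i\le c\bar\delta_{j(I)}\quad(i\in I)\qquad\text{if $I$ is clean and lies within one piece.} \tag{10}$$

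Let $P^*$ be a best polynomial approximation to $f$ on $T_I$. Its error is at most $\bar\delta_{j(I)}$, so $|P^*|\le2L$ there. By Markov's inequality and (8), its oscillation on one bin is at most $4M^2L/|I|\le4M^2\delta_{j(I)}$. Thus $P_0(y)=P^*(7y/n)$ satisfies
$$|EX_i-P_0(i)|\le\sup_{T_i}|f-P_0(i)|\le5M^2\delta_{j(I)},\qquad i\in I. \tag{11}$$
Every block in $I$ has level at most $j(I)$, and none is bad. Hence $P_0$ fits $I$.

Now suppose that $I=\{i_0,\dots,i_1\}$ lies in a piece with polynomial $P$. Then $\Pi=P-P_0$ has average at most $16M^2\delta_j$ in absolute value on each block of level $j$ in $I$. Let $j_0=\lceil\log_2(8M^2)\rceil$. If $j(I)<j_0$, then $\bar\delta_{j(I)}\ge L2^{-j_0}$ and (10) is immediate.

Otherwise take $j=j(I)-j_0$, and let $\|\Pi\|$ be the maximum of $|\Pi|$ on the real interval $[i_0-1,i_1]$. Choose a subinterval of length $2^{j+1}$ containing a maximizer. It contains a block of level $j$ lying in $I$. On this subinterval, Markov's inequality shows that $\Pi$ differs from its extreme value by at most
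$$2^{j+1}\cdot2M^2\|\Pi\|/|I|\le\|\Pi\|/2 .$$
Therefore $\|\Pi\|\le32M^2\delta_j\le c\delta_{j(I)}$. Truncation at $L$ does not increase the error, so (11) and $d_i\le2L$ give (10).

**Step 3: the effect of the jumps.** Let $I_l=\{i:T_i\subset S_l\}$. At most $m$ indices belong to no $I_l$. For $i\in I_l$ and $1\le j\le J$, define
$$A_{ij}=\{i'\in I_l:|i'-i|\le2^j\}.$$
Let $j_i$ be the largest $j$ for which $A_{ij}$ is clean, or zero if there is none. Such windows are related to the local bandwidths of Lepski, Mammen and Spokoiny (1997), but they stop at the jumps.

Let $F$ be the intersection of $I_l$ with the piece containing $i$. Call $F$ *special* if it contains an endpoint of $I_l$. There are at most $2(m+1)$ special sets, and they are disjoint. We show that
$$d_i\le c\bar\delta_{j_i}+c\bar\delta_{j(F)}1\{F\text{ is special}\}. \tag{12}$$
This is clear if $j_i=0$. Otherwise put $A=A_{ij_i}$, and apply (10) to the clean interval $F\cap A$. There are three cases.

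- If $F\not\subset A$, then $|F\cap A|>2^{j_i}$, and $d_i\le c\bar\delta_{j_i}$.
- If $F\subset A$ and $F$ is special, then $d_i\le c\bar\delta_{j(F)}$.
- If $F\subset A$ and $F$ is not special, then $F$ is a whole piece, and the index following it belongs to $I_l$. That index is not in $A$, since otherwise the piece could be extended to a longer clean, hence admissible, interval. So $F$ ends at $i+2^{j_i}$, and again $d_i\le c\bar\delta_{j_i}$.

This proves (12). For each special set,
$$|F|\bar\delta_{j(F)}^r\le|F|\bar\delta_J^r+2\max_{j\le J}2^j\bar\delta_j^r .$$
An index outside all the $I_l$ contributes at most $(2\bar\delta_0)^r$. Consequently
$$\sum_{i=1}^Nd_i^r\le c\sum_l\sum_{i\in I_l}\bar\delta_{j_i}^r+cN\bar\delta_J^r+cm\max_{j\le J}2^j\bar\delta_j^r . \tag{13}$$
Thus each jump is charged a maximum over the levels. A sum over the levels would lose a logarithm when $r=a$.

**Step 4: counting windows.** By (8),
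$$\bar\delta_{j_i}^r\le\bar\delta_J^r+2^r\sum_{j=1}^J\bar\delta_j^r\,1\{A_{ij}\text{ is not clean}\}.$$
Since $|A_{ij}|<2^{j+2}$, the window contains at most $2^{j+2-k}$ blocks of level $k$, and none of level above $j+1$. By (9), the probability that it contains a bad block is at most
$$\sum_{k\le\min(j+1,J)}2^{j+3-k}2^{-(r+1)(J-k+1)}\le8\cdot2^{-(r+1)(J-j)} .$$
As $\bar\delta_j\le2^{J-j}\bar\delta_J$, these events contribute at most $c\bar\delta_J^r$ to $E\bar\delta_{j_i}^r$.

If the window contains no bad block and is not clean, then $\rho(g,T_{A_{ij}})>\delta_j/2$. It follows that $\rho_h(x)>\delta_j/2$ for all $x\in T_i$, where $h=2^{j+1}/N$. By (2), the proportion of such indices is at most $c(2^{js}N^{-s}/\delta_j)^p$. Substitution in (13) yields
$$E\mathcal L(\hat f,f)\le c\Big\{\bar\delta_J^r+\sum_{j=1}^J\bar\delta_j^r\Big(\frac{2^{js}}{N^s\delta_j}\Big)^p+\frac mN\max_{j\le J}2^j\bar\delta_j^r\Big\}=c\{(I)+(II)+(III)\}.$$

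**Term (I).** For each fixed $r_1>0$, the choice of $J$ gives
$$2^{-Jr_1/a}\le c\big\{n^{-r_1s/(as+1)}+(m/n)^{r_1/a}\big\}. \tag{14}$$
Taking $r_1=r$ and using (8), we get $(I)\le cR_a(n,m)$.

**Term (II).** We have $2^{J(s+1/a)}\le N^s$, and $\bar\delta_j^r\le cu_j^{r_1/a}$ for $0<r_1\le r$. With $k=J-j$, (8) therefore gives
$$(II)\le c2^{-Jr_1/a}\sum_{k\ge0}(k+1)^{r_1/a}2^{-k\{p(as+1)-r_1\}/a}.$$
If $r<p(as+1)$, take $r_1=r$. The series converges and (14) applies.

Otherwise (3) forces $sp>1$. Take $r_1=a+1/s$, so that $r_1<p(as+1)\le r$. The series again converges, and (14) is at most $cm/n$. In both cases $(II)\le cR_a(n,m)$.

**Term (III).** If $r\ge a$, then $2^j\bar\delta_j^r\le c2^ju_j=cK_j\le c\log(en/m)$. If $r<a$, then
$$2^j\bar\delta_j^r\le c2^{J(1-r/a)}\sup_{k\ge0}(k+1)^{r/a}2^{-k(1-r/a)}\le c(N/m)^{1-r/a}.$$
Hence $(III)\le cR_a(n,m)$. ∎

### 5.3. Proof of Theorem 2

Write $\omega_i=\sup_{T_i}g-\inf_{T_i}g$ and $\Omega=N^{-1}\sum_i\omega_i^r$. If $f-g$ is constant, then
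$$\Omega\le2^r\mathcal L(v,f)\quad\text{for every }v\in\mathbb R^N. \tag{15}$$

**Lemma 2** *Let $f-g$ be constant and let $X$ satisfy $A(\gamma,f,L)$. The vector $\tilde v$ selected by $X$ from $Q$ nonrandom vectors satisfies*
$$E\mathcal L(\tilde v,f)\le c\Big\{\min_v\mathcal L(v,f)+L^rQ^{1/3}N^{-\min(1,r/a)}\Big\},$$
*where $c$ depends only on $r$.*

*Proof.* Let $\theta=EX$. Let $v$ be a candidate closest to $\theta$ in $\ell_r$, and put $\epsilon=|v-\theta|_r$. If $\tilde v$ and $v$ differ, one beats the other, so
$$|\tilde v-v|_r\le\max\{\Gamma(\tilde v),\Gamma(v)\}=\Gamma(v).$$

Consider another candidate $w$, and put $\Delta=v-w$ and $z=|\Delta|_r$. If $w$ wins by rule (1), then $|w|_\infty\le|v|_\infty\le L+\epsilon$, and therefore $z\le4H(L+\epsilon)$.

Suppose instead that rule (2) applies and $z>8H\epsilon$. For each group, $z_G=(\sum_G|\Delta_i|^r)^{1/r}\ge z/(2H)>4\epsilon$. With $\psi_i=\operatorname{sgn}(\Delta_i)|\Delta_i|^{r-1}$, the sum in (5) equals
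$$\frac{z_G^r}2+\sum_G\psi_i(\theta_i-v_i)+\sum_G\psi_i(X_i-\theta_i).$$
By Hölder's inequality, the middle term is at most $z_G^{r-1}\epsilon\le z_G^r/4$ in absolute value. A vote for $w$ thus requires the last term to be at least $z_G^r/4$ in absolute value, whichever vector comes first in the list.

Put $\tau=LN^{(1/r-1/a)_+}$. The von Bahr–Esseen and Hölder inequalities give
$$E\Big|\sum_G\psi_i(X_i-\theta_i)\Big|\le4L\Big(\sum_G|\psi_i|^\gamma\Big)^{1/\gamma}\le4\tau z_G^{r-1}.$$
So each group votes for $w$ with probability at most $32H\tau/z$. The groups are independent and $w$ needs $\nu$ votes, whence
$$P(w\text{ beats }v)\le2^H(32H\tau/z)^\nu .$$

Let $Z$ be the largest $z$ among the winners of this second kind, or zero if there is none. Summing over candidates gives $EZ^\nu\le Q2^H(32H\tau)^\nu$. Since $\nu\ge3r$, we have $EZ^r\le cQ^{1/3}\tau^r$. Also $\Gamma(v)\le c(L+\epsilon)+Z$, so
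$$E|\tilde v-\theta|_r^r\le c\big(\epsilon^r+Q^{1/3}\tau^r\big).$$
Finally, $\epsilon^r/N\le\min_w\mathcal L(w,f)$ and $\mathcal L(\tilde v,f)\le2^r(|\tilde v-\theta|_r^r/N+\Omega)$. The lemma follows from (15). ∎

Let $L$ be the smallest power of two with $L\ge\max(1,C+2\sigma)$. Choose $n_0$ so that $L\le2^\Lambda$ and $N\ge H$ for $n\ge n_0$.

**General errors.** The sequences $U,V,W$ are independent and satisfy $A(\gamma,g,L)$. Apply Lemma 2 conditionally on $U$, with $Q=(\Lambda+1)^3$, and then Theorem 1. This gives
$$E\mathcal L(\hat v^{(1)},g)\le c\big\{R_a(n,m)+n^{-\min(1,r/a)}\log n\big\}\le cR_a(n,m). \tag{16}$$
The last step uses $s/(as+1)<1/a$ and $m\log(en/m)\ge\log(en)$.

**Identically distributed errors.** Let $\xi_1,\dots,\xi_{2k-1}$ be independent with $E|\xi_l|\le b$. At least $k$ of them are as large in absolute value as their median. The $k$th power of the absolute median is therefore at most the sum of all products of $k$ distinct $|\xi_l|$, and
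$$E|\operatorname{med}(\xi_1,\dots,\xi_{2k-1})|^k\le\binom{2k-1}{k}b^k. \tag{17}$$

Put $\eta_i=\operatorname{med}(\varepsilon_{7i-6},\varepsilon_{7i-5},\varepsilon_{7i-4})$ and $\mu=E\eta_i$, which does not depend on $i$. By (17), $E\eta_i^2\le3\sigma^2$. Monotonicity of the median gives
$$\inf_{T_i}g\le U_i'-\eta_i\le\sup_{T_i}g .$$
Hence $U'$, and likewise $V'$, satisfies $A(2,g+\mu,L)$. Let $\tilde v$ be the vector selected in step (b) before the shift. The argument for (16), with $\gamma=a=2$, and (15) give
$$E\mathcal L(\tilde v,g+\mu)\le cR_2(n,m),\qquad \Omega\le cR_2(n,m).$$

Next, $U_i'-U_i-\mu$ differs by at most $\omega_i$ from $\zeta_i=\eta_i-\mu-\varepsilon_{7i-6}$. The $\zeta_i$ are independent and centred, with $E|\zeta_i|^\gamma\le(3\sigma)^\gamma$. By the von Bahr–Esseen inequality, each of their $H$ group averages has first absolute moment at most $cN^{-1/a}$. Each group average of the $\omega_i$ is at most $2H\Omega^{1/r}$. Thus (17) with $k=\nu$ yields $E|\hat\mu-\mu|^r\le c(N^{-r/a}+\Omega)$, and
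$$E\mathcal L(\hat v^{(2)},g)\le c\big\{R_2(n,m)+n^{-r/a}\big\}. \tag{18}$$

**The final selection.** The sequence $W$ is independent of $(\hat v^{(1)},\hat v^{(2)})$. Lemma 2 with $Q=2$ shows that
$$E\mathcal L(\hat v,g)\le c\Big\{\min_{k=1,2}E\mathcal L(\hat v^{(k)},g)+n^{-r/a}+n^{-1}\Big\}.$$
Moreover $\int_0^1|\hat g-g|^r\le\mathcal L(\hat v,g)+7C^r/n$. Now (16) gives (6), and (18) gives (7). ∎

### 5.4. Proof of Theorem 3

It suffices to obtain each term of the rates separately. We use the methods of Assouad and Fano (see Tsybakov (2009)).

Let $\varphi:\mathbb R\to[0,1]$ vanish outside $(0,1]$, with $\|\varphi\|_r>0$. For an integer $1\le D\le n$ and $\alpha\in\{0,1\}^D$, put
$$g_\alpha(x)=b\sum_{k=1}^D\alpha_k\varphi(Dx-k+1).$$
Suppose that the laws of the data are within total variation distance $1/2$ whenever two values of $\alpha$ differ in one coordinate. On the corresponding interval, the two losses of any estimate add up to at least $2^{1-r}b^r\|\varphi\|_r^r/D$. Averaging over $\alpha$ and summing over the intervals shows that the maximum risk is at least $cb^r$. Each interval contains at most $2n/D$ design points.

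We use two error models, with $c_0>0$ a sufficiently small constant.

(i) Take $b=c_0(D/n)^{1/a}$ and $t=b\{\sigma/(2b)\}^a\ge b$. Let the $Y_i$ be independent, equal to $t$ with probability $g_\alpha(x_i)/t$ and to zero otherwise. Similar two-point laws appear in Devroye et al. (2016). Then $EY_i=g_\alpha(x_i)$ and $EY_i^\gamma\le bt^{\gamma-1}=(\sigma/2)^\gamma$, so the error law belongs to $\mathcal E$. The total variation distance is at most $(2n/D)(2b/\sigma)^a\le1/2$.

(ii) Take $b=c_0(D/n)^{1/2}$ and independent $N(0,\sigma^2)$ errors, whose law belongs to $\mathcal E^0$. The Kullback–Leibler divergence is at most $c_0^2/\sigma^2$, so Pinsker's inequality gives the required distance.

**The smoothness term.** In (i), take $\varphi$ infinitely differentiable and $D=\lceil n^{1/(as+1)}\rceil$. Then $b\le cc_0D^{-s}$, and
$$\rho_h\le cb\min\{1,(Dh)^M\}\le cb(Dh)^s\le Ch^s .$$
So $g_\alpha\in\mathcal G_0$, and the risk is at least $cn^{-rs/(as+1)}$. Model (ii) gives the same conclusion over $\mathcal E^0$ with $a$ replaced by 2.

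**The terms from the levels.** Take $\varphi=1_{(0,1]}$ and $D=m$, so that $g_\alpha\in\mathcal G_m$. We obtain $c(m/n)^{r/a}$ from (i) and $c(m/n)^{r/2}$ from (ii). With $D=1$, the errors in (i) are identically distributed, which gives $cn^{-r/a}$ over $\mathcal E^0$.

**The term from the locations.** Let $m\ge2$, $D=\lfloor m/2\rfloor$ and $w=\lfloor n/D\rfloor$, and use Gaussian errors. If $w$ is below a fixed constant, then $m/n$ is bounded below and the preceding bounds suffice. We may therefore assume that $\ell=\lceil\log w\rceil$ and $Q=\lfloor w/\ell\rfloor$ satisfy $Q\ge16$ and $\ell\le4\log Q$.

Take $D$ consecutive intervals of length $w/n$, starting at zero. In each, choose independently and uniformly one of $Q$ disjoint subintervals of the form $(k/n,(k+\ell)/n]$. Let $g$ equal $b=\min(C,\sigma/4)$ on the chosen subintervals and zero elsewhere. Then $g\in\mathcal G_m$.

Given the other choices, two positions within one interval have divergence $\ell b^2/\sigma^2\le(\log Q)/4$. By Fano's inequality, any rule misidentifies the position with probability at least
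$$1-\frac{(\log Q)/4+\log2}{\log Q}\ge\frac12 .$$
Apply this to the position closest to the estimate in $L_r$ on that interval. An error entails a loss there of at least $2^{1-r}b^r\ell/n$. Summing over the intervals, the risk is at least
$$cD\ell/n\ge c(m/n)\log(en/m).$$

Finally, let $m=1$. The term $\log(en)/n$ is dominated by $n^{-rs/(as+1)}$ when $r<a+1/s$, and by $n^{-rs/(2s+1)}$ when $r<2+1/s$. For every $r$, the lower bound $c/n$ in Remark 3 holds because $0$ and $C1_{(0,1/n)}$ belong to $\mathcal G_2$ and $C1_{[0,1/n)}$ belongs to $\mathcal G_1$, and all three vanish at every design point; for $m=1$ we use the pair $0$ and $C1_{[0,1/n)}$. ∎
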